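# Truth Serums for Opposite Tastes: Three Evaluations per Agent

Claude

*Autonomous unpublished manuscript*

We ask how diverse a population can be if its evaluations are to be elicited by a strictly truthful, detail-free mechanism. In the model of Kamble et al., objects have one of $L$ hidden types. Their mechanism for heterogeneous agents needs binary answers and a common ranking of the types, a condition that covers a fraction $1/L!$ of all tastes under the uniform measure. We assume that $L$ is known, that every type has positive probability, that every agent responds differently to different types, and that the designer assigns the objects. For binary answers and $L\ge3$, we construct a finite mechanism that covers half of all tastes with three evaluations per agent. No mechanism covers more. With two evaluations per agent, the optimum lies between $1/L$ and $O(\log L/L)$. For any fixed number of answers, three evaluations are necessary and sufficient to cover a fraction that does not vanish as $L$ grows. We also characterize the compact classes of binary tastes for which some mechanism exists.

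## 1. INTRODUCTION

A platform that collects ratings usually cannot verify them, so it rewards each rater by comparing her reports with those of others. This is hardest when raters disagree systematically. [Kamble et al. 2015] describe a rater's tastes by a *filter*, which gives the distribution of her evaluation for each type of object. They show that an action fan and a drama fan with exactly opposite filters cannot both have strict incentives to be truthful. They therefore impose *regularity*: all agents rank the types in the same order. Under strict regularity they obtain a mechanism for binary answers and many objects.

Regularity excludes much more than exact opposites. In this paper we determine how much of this loss is necessary. The answer depends on the *load*, which is the number of objects that each agent evaluates. The table gives the largest fraction of filters that one mechanism can cover, with $K$ answers and $L$ types, under the assumptions of Section 2.

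| Load | $K=2$, $L\ge 3$ | Any $K,L\ge2$ |
|---|---|---|
| At most 2 | between $1/L$ and $O(\log L/L)$ | $O(L^{-1/6})$ |
| 3 | exactly $1/2$ | at least $c_K>0$ |
| Arbitrary | exactly $1/2$ | at most $1/K!$ |

The upper bounds allow any number of objects and agents, and payments of any size. The constructions are exactly truthful with finitely many objects, even against an agent who coordinates her lies across objects.

The optimal binary class is easy to describe. It consists of the agents whose approval probabilities are positively skewed across the types. Such agents may rank the types in any order. The idea is that two evaluations can check whether an agent gave two objects the same answer, but cannot check which answer it was. A third evaluation gives access to a third moment, which settles this.

For compact binary classes and unrestricted load, we prove that the obstruction found by Kamble et al. is the only one, once relabelings of the types are taken into account. The load required can be arbitrarily large.

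Section 2 gives the model and Section 3 reviews earlier work. Section 4 reduces the problem to one with observable types. Sections 5, 6 and 7 treat three, two and arbitrarily many evaluations per agent. Section 8 discusses limitations.

## 2. MODEL

We use the heterogeneous model of [Kamble et al. 2015]. There are $N$ objects. Their types $X^i\in\mathcal H=\{1,\dots,L\}$ are drawn independently from a prior $P_X$. Evaluations lie in a set $\mathcal S$ of size $K$, and $K,L\ge2$.

A filter is an $L\times K$ stochastic matrix $p$, with entries $p(s|h)$ and columns $p_s\in\mathbb R^L$. Throughout, we consider only filters with pairwise distinct rows and no zero column. Strictly regular filters have both properties. A *class* is a nonempty Borel set $\mathcal B$ of filters.

Each agent $j$ has one filter, drawn independently from a distribution $\mathcal Q$ on $\mathcal B$. She evaluates a nonempty set $\mathcal W_j$ of objects. Given all types and filters, the evaluations are independent, and an agent with filter $p$ evaluates an object of type $h$ as $s$ with probability $p(s|h)$.

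A mechanism specifies finitely many objects and agents, the sets $\mathcal W_j$, and payments $\tau_j$ that depend only on the reported evaluations. Its load is $\max_j|\mathcal W_j|$. It may depend on $\mathcal B$, and hence on $L$, but not on $P_X$ or $\mathcal Q$.

*Definition* 2.1. A mechanism *serves* $\mathcal B$ if the following holds for every full-support $P_X$ and every $\mathcal Q$ concentrated on $\mathcal B$. When the others are truthful, an agent $j$ with any filter $p\in\mathcal B$ and any evaluations $y\in\mathcal S^{\mathcal W_j}$ maximizes her conditional expected payment by reporting $y$, and by no other report.

This is the strict detail-free Bayes-Nash incentive compatibility of Kamble et al., required at full-support priors. Some restriction on the prior is unavoidable, since no mechanism is strict at a point mass. By continuity, weak incentives hold at every prior. Proposition 6.3 considers the stronger requirement of strictness at all priors other than point masses.

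The *volume* of a class is its probability when the rows of the filter are independent and uniform on the simplex. The matrices excluded above have volume zero. Let $v_Q(K,L)$ be the supremum of the volumes of classes served with load at most $Q$.

We write $u$ for the uniform distribution on $\mathcal H$. The posterior after evaluation $s$ under the prior $u$ is
$$\mu_s(p)=p_s/\|p_s\|_1 .$$
A permutation $\sigma$ of $\mathcal H$ acts on filters by $(\sigma p)(s|\sigma h)=p(s|h)$, and hence on classes and distributions.

*Definition* 2.2. Filters $p,p'$ form a *mirror pair* if $\mu_s(p)=\mu_t(p')$ for some $s\ne t$.

When $K=2$ we take $\mathcal S=\{+1,-1\}$ and identify $p$ with the vector $p(h)=p(+1|h)$. Let $g_p$ be this vector minus its average entry. Then $g_p\neq0$ and
$$\mu_s(p)-u=\frac{s\,g_p}{\|p_s\|_1}. \tag{1}$$
A binary class is *strictly regular* if all its vectors order $\mathcal H$ in the same way. The largest such classes have volume $1/L!$.

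## 3. RELATED WORK

Elicitation without verification goes back to [Prelec 2004] and [Miller et al. 2005]. For heterogeneous agents, impossibility results appear in [Radanovic and Faltings 2015] and [Kamble et al. 2015]. The binary mechanism of [Dasgupta and Ghosh 2013] relies on positive correlation between agents. If this is required for all pairs of filters in a class and all full-support priors, it amounts to regularity, as one sees by letting the prior approach two types. [Shnayder et al. 2016] and [Agarwal et al. 2017] allow other correlation patterns, which must be known or learned approximately.

The determinant mechanism of [Kong 2020] allows arbitrary filters with $2K$ tasks, and [Frongillo 2026] shows that truthfulness remains an equilibrium under deviations coordinated across tasks. It is not strict in our sense: for example, exchanging two answers throughout costs nothing. [Aznag et al. 2026] and [Kong 2026] prove lower bounds on the number of tasks when two agents share all tasks and truthfulness is required for every joint distribution. We ask instead how large the domain of strict truthfulness can be, and we limit only the load.

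The closest characterizations are those of [Frongillo and Witkowski 2017] for one task and [Zheng et al. 2021] for many. The latter characterize mechanisms that score each report separately, and give a necessary condition for general mechanisms. Excluding mirror pairs is a form of their robust stochastic relevance. Separate scoring cannot achieve our constant fractions (Remark 6.4).

We borrow several techniques. Replacing ground truth by unbiased statistics of peer reports is the idea behind [Liu et al. 2020], and multiplying independent determinants is from [Kong 2020]. Tensor powers and third moments are standard tools for identifying mixtures [Anandkumar et al. 2014; Vandermeulen and Scott 2019]. Eliciting an interval through a convex function follows [Lambert and Shoham 2009]. Our averaging over permutations is the dimension argument familiar from quasirandom groups [Gowers 2008].

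## 4. REDUCTION TO OBSERVABLE TYPES

A *table* of order $Q$ is a real function $G(r;a)$ of reports $r\in\mathcal S^Q$ and types $a\in\mathcal H^Q$. We write $G(r;\nu_1,\dots,\nu_Q)$ for its expectation when the $a_i\sim\nu_i$ are independent. Every function that is affine in each $\nu_i$ arises in this way. The table is *truthful for* $p$ if
$$G\big(y;\mu_{y_1}(p),\dots,\mu_{y_Q}(p)\big)>G\big(r;\mu_{y_1}(p),\dots,\mu_{y_Q}(p)\big)\qquad\text{for all }r\ne y .$$

We will use three immediate facts:

- Mixtures of tables truthful for $p$ are truthful for $p$.
- The order of a truthful table can be raised, by summing it over all $Q$-subsets of a larger set of objects.
- No table is truthful for both members of a mirror pair, because the evaluations $(s,\dots,s)$ and $(t,\dots,t)$ give them the same beliefs.

For a class $\mathcal B$ and a filter $q$, define
$$U(q)=\bigcup\{\sigma\mathcal B: q\in\sigma\mathcal B\}.$$
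These are the filters that an agent might have, as far as a mechanism can tell, when everyone else has filter $q$. If $q\in\mathcal B$, then $U(q)\supseteq\mathcal B$.

LEMMA 4.1. *If $\mathcal B$ is served with load at most $Q$, then for every $q$ some table of order $Q$ is truthful on $U(q)$.*

PROOF. Fix an agent $j$. Let the prior be $u$, and let all other agents have filter $q$ and report truthfully. Let $G(r;a)$ be the expected payment of $j$ when she reports $r$ and her objects have types $a$. With filter $p$ and evaluations $y$, she expects $G(r;\mu_{y_1}(p),\mu_{y_2}(p),\dots)$.

Suppose that $p,q\in\sigma\mathcal B$. Replacing them by $\sigma^{-1}p,\sigma^{-1}q\in\mathcal B$ leaves the joint law of all evaluations unchanged. Definition 2.1 applies to this second model, so $G$ is truthful for $p$. Raise its order to $Q$ if necessary. □

In the converse direction, the table may depend on the population. A *moment of degree $d$* of $\mathcal Q$ is a number of the form $\int\prod_{i=1}^d q(s_i|h_i)\,d\mathcal Q(q)$.

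LEMMA 4.2. *Let $Q\ge2$, and let $G_{\mathcal Q}$ be a table of order $Q$ whose entries are polynomials in the moments of $\mathcal Q$ of degree at most $Q$. Suppose that $G_{\mathcal Q}$ is truthful on $\sigma\mathcal B$ for every $\sigma$ and every $\mathcal Q$ concentrated on $\sigma\mathcal B$. Then $\mathcal B$ is served with load $Q$. If the table does not depend on $\mathcal Q$, then $(Q+2)L$ objects suffice.*

PROOF. A moment of degree $d\le Q$ is the probability that a random agent gives specified evaluations to $d$ objects of specified types. A product of moments is such a probability for several independent agents. Hence there are $n\ge0$ and a function $\varphi$ with
$$G_{\mathcal Q}(r;a)=\sum_{b\in\mathcal H^{nQ}}E_{\mathcal Q,b}\big[\varphi(r,Y;a,b)\big]. \tag{2}$$
Here $Y$ lists the evaluations of $n$ agents with independent filters from $\mathcal Q$. Each has her own $Q$ objects, and $b$ lists their types. For a constant table, take $n=0$. Put $m=(n+1)Q$.

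**Mechanism 1 (Payment according to a table):**

- Take $(m+2)L$ objects. Assign to every $Q$-subset enough agents for the steps below.
- To pay $j$, fix $n$ *helpers* whose sets of objects are disjoint from each other and from $\mathcal W_j$. Let $O$ list the $m$ objects of $j$ and the helpers. Split the other objects into lists $R$ and $Z$ of length $L$, and lists $V_o$ of length $L-1$, one for each $o\in O$.
- For objects $x\ne w$, choose $L-1$ agents who evaluated both. Set $A(x,w)=1$ if each of them gave $x$ the same report as she gave $w$, and $A(x,w)=0$ otherwise. Every computation of $A$ uses new agents, other than $j$ and the helpers.
- For a list $V$ of $L$ objects outside $R$, compute $\det[A(x,w)]_{x\in V,\,w\in R}$ twice, with new agents each time. Let $T(V)$ be the product of the two results.
- Let $Z[c\leftarrow o]$ be $Z$ with its $c$-th object replaced by $o$. If $j$ reports $r$ and the helpers report $Y$, pay
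$$\tau_j=T(Z)\prod_{o\in O}T(o,V_o)\sum_{c\in\mathcal H^O}\varphi(r,Y;c)\prod_{o\in O}T\big(Z[c_o\leftarrow o]\big).$$

Suppose that the others are truthful. Let $\phi_h\in L^2(\mathcal Q;\mathbb R^K)$ be the function $q\mapsto q(\cdot|h)$. For objects of types $h$ and $h'$, the expectation of $A$ is
$$\kappa(h,h')=\langle\phi_h,\phi_{h'}\rangle^{L-1}.$$
The rows of a filter are distinct and sum to one, so no two $\phi_h$ are proportional. Fix $h$, and for each $h'\ne h$ choose a linear functional that vanishes on $\phi_{h'}$ but not on $\phi_h$. The tensor product of these $L-1$ functionals vanishes on every $\phi_{h'}^{\otimes(L-1)}$ except the one with $h'=h$. These tensor powers are therefore linearly independent, and their Gram matrix $\kappa$ is nonsingular.

Call a list of $L$ objects *complete* if it contains every type. Given all types, the different computations of $A$ are independent. Hence
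$$E[T(V)\mid\text{types}]=(\det\kappa)^2\,\mathbf 1\{V\text{ and }R\text{ are complete}\}.$$
Indeed, a repeated type gives a repeated row or column in the expected matrix. Otherwise the two determinants have the same expectation $\pm\det\kappa$.

If $Z$ is complete, let $\sigma(h)$ be the position of type $h$ in $Z$. Then $Z[c\leftarrow o]$ is complete exactly when $c=\sigma(X^o)$. Given the types, the factors in each term of $\tau_j$ are independent of each other and of $j$'s evaluations. So the conditional expectation of $\tau_j$ vanishes unless $R$, $Z$ and all lists $(o,V_o)$ are complete. In that case it equals
$$(\det\kappa)^{4m+2}\,E\big[\varphi\big(r,Y;(\sigma X^o)_{o\in O}\big)\mid\text{types}\big].$$

Now average over the types. Put $\Pi=\prod_hP_X(h)>0$. The list $R$ is complete with probability $L!\,\Pi$, and each $\sigma$ occurs with probability $\Pi$. The event that $X^o=h$ and $(o,V_o)$ is complete has probability $(L-1)!\,\Pi$, *which does not depend on $h$*. Conditioning on $j$'s evaluations $y$ multiplies these probabilities by $\prod_ip(y_i|a_i)/P(y)$, where $a$ lists the types of her objects. Up to a positive factor independent of $r$, her expected payment is thus
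$$\sum_\sigma\sum_{a}\prod_ip(y_i|a_i)\sum_bE_{\mathcal Q,b}\big[\varphi(r,Y;\sigma a,\sigma b)\big].$$
Since $E_{\mathcal Q,b}=E_{\sigma\mathcal Q,\sigma b}$, equation (2) turns this into
$$\prod_i\|p_{y_i}\|_1\ \sum_\sigma G_{\sigma\mathcal Q}\big(r;\mu_{y_1}(\sigma p),\dots,\mu_{y_Q}(\sigma p)\big).$$
By hypothesis, each summand is uniquely maximized at $r=y$. □

## 5. THREE EVALUATIONS PER AGENT

### 5.1. Skewed filters

For $K=2$ and $L\ge3$, define
$$\mathcal B_{\rm skew}=\Big\{p:\ \sum_hg_p(h)^3>0\Big\}.$$
This class is invariant under permutations of the types, so it contains agents with every possible ranking.

THEOREM 5.1. *For $K=2$ and $L\ge3$, the class $\mathcal B_{\rm skew}$ has volume $1/2$ and is served with load three and $5L$ objects. For any $K$, $L$ and load, a class that is served has volume at most $1/K!$. Hence $v_Q(2,L)=1/2$ for all $Q,L\ge3$.*

PROOF. For $L\geq3$, the polynomial $\sum_hg_p(h)^3$ is not identically zero. It changes sign under $p\mapsto\mathbf 1-p$, so the volume is $1/2$.

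Consider the table
$$G(r;\nu_1,\nu_2,\nu_3)=\sum_{i<k}r_ir_k\langle\nu_i-u,\nu_k-u\rangle+r_1r_2r_3\sum_h\prod_{i=1}^3\Big(\nu_i(h)-\frac1L\Big).$$
Put $\varepsilon_i=r_iy_i$ and $w_i=1/\|p_{y_i}\|_1$. By (1), its value at $\nu_i=\mu_{y_i}(p)$ is
$$\|g_p\|_2^2\sum_{i<k}\varepsilon_i\varepsilon_kw_iw_k+\varepsilon_1\varepsilon_2\varepsilon_3\,w_1w_2w_3\sum_hg_p(h)^3. \tag{3}$$
For $p\in\mathcal B_{\rm skew}$, truthful reporting makes all four terms positive. Lying changes only their signs. One or two lies make a term of the first sum negative, and three lies make the last term negative. So $G$ is truthful on $\mathcal B_{\rm skew}$, and Lemma 4.2 applies.

By Lemma 4.1, a class that is served contains no mirror pair. A filter forms a mirror pair with the result of any nontrivial permutation of its columns. So the $K!$ images of the class under column permutations are disjoint, and they have equal volume. □

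### 5.2. Any number of answers

For an unordered pair $e=\{s,t\}$ of answers, with $s=t$ allowed, define the *similarity*
$$\Gamma_e(p)=L\langle\mu_s(p),\mu_t(p)\rangle .$$

THEOREM 5.2. *Let $(I_e)$ be pairwise disjoint compact intervals. The class $\{p:\Gamma_e(p)\in I_e\text{ for all }e\}$, if nonempty, is served with load three and $5L$ objects. Consequently, for every $K\ge2$ there is $c_K>0$ such that $v_3(K,L)\ge c_K$ for all $L\ge2$.*

PROOF. Take a convex piecewise linear function on $\mathbb R$ with one kink in each gap between consecutive intervals, and no other kinks. Let $\lambda_e$ be the affine function that agrees with it on $I_e$. Then $\lambda_e>\lambda_{e'}$ on $I_e$ for all $e'\neq e$. Set
$$G(r;\nu_1,\nu_2,\nu_3)=\sum_{i<k}\lambda_{\{r_i,r_k\}}\big(L\langle\nu_i,\nu_k\rangle\big).$$
For a filter in the class, the term $(i,k)$ is maximal exactly when $\{r_i,r_k\}=\{y_i,y_k\}$.

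Let $d_i\in\mathbb R^K$ be the indicator vector of $r_i$ minus that of $y_i$. If all three terms are maximal, then $d_1+d_2=d_1+d_3=d_2+d_3=0$, which forces $r=y$. The class is invariant under permutations of the types, so Lemma 4.2 gives the first claim.

Next we show that $v_3(K,L)>0$ for each $L$. Number the answers $1,\dots,K$, and let $\delta_s$ be $(-1)^s$ divided by the $s$-th prime. Choose weights $w_s>0$ with $\sum w_s=1$ and $\sum w_s\delta_s=0$. Choose $g\in[-1,1]^L$ with distinct entries and sum zero. The filter $p(s|h)=w_s(1+\delta_sg(h))$ has similarities $1+\delta_s\delta_t\|g\|_2^2/L$, which are all distinct. Small intervals around them give a class containing a neighborhood of $p$.

It remains to bound $v_3(K,L)$ from below as $L\to\infty$. Let $x$ be uniform on the simplex in $\mathbb R^K$. Then $Ex_s=1/K$ and $Ex_sx_t=(1+\mathbf 1_{s=t})/(K(K+1))$. For a random filter, $\Gamma_{st}$ is the average of $x_sx_t$ over the $L$ rows, divided by the product of the averages of $x_s$ and $x_t$. Put
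$$\gamma_{st}=\frac{K(1+\mathbf 1_{s=t})}{K+1},\qquad \psi_{st}(x)=K^2x_sx_t-K\gamma_{st}(x_s+x_t).$$
By the central limit theorem and the delta method, $\sqrt L(\Gamma_e-\gamma_e)_e$ converges in law to a centered Gaussian vector $(\xi_e)$ with the covariance of $(\psi_e(x))$.

If $e\ne e'$ and $\gamma_e=\gamma_{e'}$, then $\psi_e-\psi_{e'}$ is nonconstant on the simplex. When $e$ and $e'$ each consist of two different answers, it takes both signs at the vertices. In the remaining case,
$$\psi_{ss}-\psi_{tt}=K^2(x_s-x_t)\Big(x_s+x_t-\frac4{K+1}\Big),$$
which is antisymmetric in $x_s,x_t$ and not identically zero. So $\xi_e\ne\xi_{e'}$ almost surely.

Hence there are compact intervals $J_e$, disjoint whenever the corresponding $\gamma_e$ coincide, such that $\xi$ lies in the interior of $\prod_eJ_e$ with some probability $c>0$. For large $L$ the intervals $I_e=\gamma_e+J_e/\sqrt L$ are pairwise disjoint, and their class has volume at least $c/2$. □

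## 6. TWO EVALUATIONS PER AGENT

With two evaluations, the obstacle is that an agent can exchange her two answers. Fix distinct answers $s,t$, taking $s=+1$ and $t=-1$ when $K=2$.

LEMMA 6.1. *If $\mathcal B$ is served with load at most two, then for every $q$ there is an antisymmetric bilinear form $\omega$ on $\mathbb R^L$ with $\omega(p_s,p_t)>0$ for all $p\in U(q)$. When $K=2$, this says that $\langle\ell,p\rangle>0$ on $U(q)$ for some $\ell\perp\mathbf 1$.*

PROOF. Take the table of Lemma 4.1. Put $D(\nu,\nu')=G((s,t);\nu,\nu')-G((t,s);\nu,\nu')$, extended bilinearly. Truthfulness gives $D(p_s,p_t)>0>D(p_t,p_s)$. Let $\omega(\nu,\nu')=D(\nu,\nu')-D(\nu',\nu)$. When $K=2$, we have $\omega(p,\mathbf 1-p)=\omega(p,\mathbf 1)$ and $\omega(\mathbf 1,\mathbf 1)=0$. □

THEOREM 6.2. *There is an absolute constant $C$ such that, for all $K,L\ge2$,*
$$v_2(K,L)\le CL^{-1/6}\qquad\text{and}\qquad \frac1L\le v_2(2,L)\le \frac{C\log L}{L}.$$

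The proof uses three published inequalities.

- **(F1)** Under the uniform distribution on a convex body, a nonzero polynomial $f$ of degree at most two satisfies $P(|f|\le\epsilon\|f\|_{L^2})\le C_0\sqrt\epsilon$, where $C_0$ is absolute [Carbery and Wright 2001, Theorem 8].
- **(F2)** Every section of the unit cube by an affine subspace of codimension $k$ has volume at most $2^{k/2}$ [Ball 1989].
- **(F3)** A nonnegative random variable $W$ with a log-concave density satisfies $\operatorname{Var}W\le(EW)^2$ [Karlin et al. 1961].

PROOF. For the upper bounds we may assume $L\ge4$. Let $\mathcal B$ be served with load at most two and have volume $v>0$. A random filter lies in $\sigma\mathcal B$ with probability $v$, for each $\sigma$. So there is a filter $q$ for which
$$\Sigma=\{\sigma:q\in\sigma\mathcal B\}\qquad\text{satisfies}\qquad|\Sigma|\ge v\,L!.$$
Apply Lemma 6.1 to this $q$.

*An averaging inequality.* Suppose that the permutations of $\mathcal H$ act orthogonally on a real Hilbert space. Let $V$ be a finite-dimensional invariant subspace, all of whose nonzero invariant subspaces have dimension at least $L-1$. Then for any unit vector $f\in V$ and any $z$,
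$$\frac1{L!}\sum_\sigma\langle\sigma f,z\rangle^2\le\frac{\|z\|^2}{L-1}. \tag{4}$$
To see this, consider the average of the projections onto the lines spanned by the $\sigma f$. It is positive semidefinite, has trace one, and commutes with the action. Each nonzero eigenvalue has multiplicity at least $L-1$, and so is at most $1/(L-1)$.

*Any number of answers.* Let $V\subset L^2(\mathrm{vol})$ consist of the functions $p\mapsto\omega(p_s,p_t)$ with $\omega$ antisymmetric. As a representation, $V$ is a quotient of $\Lambda^2\mathbb R^L\cong\mathbf 1^\perp\oplus\Lambda^2(\mathbf 1^\perp)$. These two summands are irreducible [Fulton and Harris 1991, Proposition 3.12]. Their dimensions are $L-1$ and $\binom{L-1}2\ge L-1$, so (4) applies.

Let $f\in V$ be the function from Lemma 6.1, scaled to norm one. For $\sigma\in\Sigma$, the function $p\mapsto f(\sigma p)$ is positive on $\mathcal B$. By (F1), it exceeds $(v/2C_0)^2$ on at least half of $\mathcal B$. Its inner product with $\mathbf 1_{\mathcal B}$ is therefore at least $v^3/(8C_0^2)$. Taking $z=\mathbf 1_{\mathcal B}$ in (4) gives
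$$v\Big(\frac{v^3}{8C_0^2}\Big)^2\le\frac v{L-1},$$
so $v=O(L^{-1/6})$.

*Binary answers, upper bound.* Scale $\ell$ to length one, and put $\theta_\sigma=\sigma^{-1}\ell$. Let $x$ be uniform on the convex set
$$\big\{x\in[-\tfrac12,\tfrac12]^L:\ \langle\theta_\sigma,x\rangle>0\text{ for all }\sigma\in\Sigma\big\}.$$
This set contains $\mathcal B-\frac12\mathbf 1$, so its volume is at least $v$. Let $b=Ex$. Jensen's inequality and Hoeffding's lemma give $e^{\langle z,b\rangle}\le v^{-1}e^{\|z\|^2/8}$ for all $z$. Taking $z=4b$,
$$\|b\|^2\le\tfrac12\log(1/v).$$

Put $\lambda=1/(32\pi e)$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\operatorname{Cov}(x)$ with eigenvalue below $\lambda$, and let $k$ be its rank. If $k\ge1$, Markov's inequality gives $\|P(x-b)\|^2\le2\lambda k$ with probability at least $1/2$. A $k$-dimensional ball of radius $\sqrt{2\lambda k}$ has volume at most $(4\pi e\lambda)^{k/2}$. By (F2),
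$$v/2\le2^{k/2}(4\pi e\lambda)^{k/2}=2^{-k}.$$
Thus $k\le\log_2(2/v)$, and this also holds when $k=0$.

For $\sigma\in\Sigma$, the variable $\langle\theta_\sigma,x\rangle$ is positive. It is log-concave, being a marginal of the uniform distribution on a convex set. By (F3),
$$\langle\theta_\sigma,b\rangle^2\ge\operatorname{Var}\langle\theta_\sigma,x\rangle\ge\lambda\big(1-\|P\theta_\sigma\|^2\big).$$
Sum over $\Sigma$. Then apply (4) with $V=\mathbf 1^\perp$, taking for $z$ the vector $b$ and each vector of an orthonormal basis of the range of $P$. This gives
$$\lambda v\le\frac{\|b\|^2+\lambda k}{L-1}=O\Big(\frac{\log(2/v)}{L}\Big).$$
Either $v<1/L$ or $\log(2/v)\le\log 2L$, and the bound follows in both cases.

*Binary answers, lower bound.* For $0<\eta<1$, let $\mathcal B_\eta=\{p:p(1)\ge p(h)+\eta\text{ for all }h\ge2\}$. Its volume tends to $1/L$ as $\eta\to0$. Put $\bar q=\int q\,d\mathcal Q$. For an integer $d$, let $\ell$ be the vector $(\bar q(h)^d)_h$ minus its average entry.

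If $\mathcal Q$ is concentrated on $\mathcal B_\eta$, then $\bar q(1)>0$ and $\bar q(h)\le(1-\eta)\bar q(1)$ for $h\ge2$. For $p\in\mathcal B_\eta$,
$$\langle\ell,p\rangle=\sum_h\bar q(h)^dg_p(h)\ge\bar q(1)^d\big(\eta/2-L(1-\eta)^d\big).$$
Choose $d$, depending only on $\eta$ and $L$, to make this positive. Since $\langle\ell,\mathbf 1-p\rangle=-\langle\ell,p\rangle$, the table $G_{\mathcal Q}(r;a)=r_1\ell(a_1)+r_2\ell(a_2)$ is truthful on $\mathcal B_\eta$. Its definition treats all types alike, so the same holds with $\sigma\mathcal B_\eta$ in place of $\mathcal B_\eta$. Lemma 4.2 completes the proof. □

If strictness is also required when some types are absent, regularity is forced at load two.

PROPOSITION 6.3. *Let $K=2$. If a mechanism of load at most two satisfies Definition 2.1 for every prior that is not a point mass, then $\mathcal B$ is strictly regular.*

PROOF. Fix $h\ne h'$ and restrict all filters to these two types. The mechanism serves the restricted class. Lemma 6.1 gives a number $c$ with $c\,(p(h)-p(h'))>0$ for all $p\in\mathcal B$. □

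*Remark* 6.4. The upper bounds in Theorem 6.2 hold at every load if each payment is a sum of terms, each involving only one of the agent's own reports. In that case the table of Lemma 4.1 has the form $\sum_iG^i(r_i;a)$. Consider a lie on the first object only, and average its inequality over $y_2,y_3,\dots$ with weights $\prod_{i\geq 2}(\|p_{y_i}\|_1/L)$. This shows that $G^1(r_1;\nu,u,\dots,u)$ is a table of order one that is truthful on $U(q)$. The proofs use nothing else about the mechanism.

*Example* 6.5. **Opposite tastes.** Let $K=L=2$ and $\alpha>\beta$. Consider the class consisting of an action fan $(\alpha,\beta)$ and a drama fan $(\beta,\alpha)$. If $\alpha+\beta=1$, they form a mirror pair and cannot be served. Otherwise put
$$a=\frac{\alpha-\beta}{\alpha+\beta},\qquad b=\frac{\alpha-\beta}{2-\alpha-\beta}.$$
Both filters have the similarities $1+a^2$, $1+b^2$ and $1-ab$, which are distinct. Theorem 5.2 serves them with load three, and Lemma 6.1 rules out load two. With two types, every prior other than a point mass has full support. So Proposition 6.3 fails at load three.

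## 7. MANY EVALUATIONS PER AGENT

We now give the exact replacement for regularity when answers are binary and the load is unrestricted.

THEOREM 7.1. *Let $K=2$ and let $\mathcal B$ be a compact class. Some mechanism serves $\mathcal B$ if and only if $\mathcal B\cup\sigma\mathcal B$ contains no mirror pair for every permutation $\sigma$ with $\mathcal B\cap\sigma\mathcal B\ne\emptyset$.*

PROOF. For necessity, apply Lemma 4.1 to any $q\in\mathcal B\cap\sigma\mathcal B$.

For sufficiency, we first construct a truthful table for any compact class $U$ without mirror pairs. The compact sets $\mu_{+1}(U)$ and $\mu_{-1}(U)$ are disjoint. By the Stone–Weierstrass theorem, some polynomial of degree $d\ge1$ is positive on the first and negative on the second. On the simplex, write it as $F(\nu,\dots,\nu)$ with $F$ a $d$-linear form.

For each $r\in\{\pm1\}^{2d}$, choose a set $J(r)$ of $d$ positions on which $r$ is constant, in such a way that $J(-r)=J(r)$. Let $\chi(r)$ be the value of $r$ on $J(r)$. Define
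$$G(r;\nu_1,\dots,\nu_{2d})=M\sum_{i<k}r_ir_k\langle\nu_i-u,\nu_k-u\rangle+\chi(r)F\big((\nu_i)_{i\in J(r)}\big).$$
As in (3), the first term is maximal at $r=\pm y$. Every other report lowers it by at least $2M\min_{p\in U}\|g_p\|_2^2/L^2$. This minimum is positive and the second term is bounded, so for large $M$ every such report is worse than $y$. The second term is positive at $r=y$ and negative at $r=-y$. Hence $G$ is truthful on $U$.

Now assume the condition of the theorem, and put $\mathcal B^*=\bigcup_\sigma\mathcal B^\sigma$, where $\mathcal B^\sigma=\sigma\mathcal B$. For $q\in\mathcal B^*$, the compact set $U(q)$ has no mirror pair. Indeed, such a pair would lie in $\sigma\mathcal B\cup\sigma'\mathcal B$ with $q\in\sigma\mathcal B\cap\sigma'\mathcal B$, and applying $\sigma^{-1}$ would contradict the condition. There are finitely many distinct sets $U(q)$, so they have truthful tables of a common order.

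Each $\sigma\mathcal B$ is closed. So every $q\in\mathcal B^*$ has a relative neighborhood in which all $q'$ satisfy $U(q')\subseteq U(q)$. Combine the tables by a partition of unity subordinate to a finite cover by these neighborhoods. This gives tables $G_q$, continuous in $q\in\mathcal B^*$, such that $G_q$ is truthful on $U(q)$.

The pairs $(q,p)$ with $p\in U(q)$ form the compact set $\bigcup_\sigma(\sigma\mathcal B\times\sigma\mathcal B)$. The truthfulness inequalities therefore hold with a uniform positive margin. They persist when the entries of $G_q$ are replaced by close enough polynomials in $q$. Raise the order to some $Q\ge2$ that is at least the degree of these polynomials, and put
$$G_{\mathcal Q}=\int G_q\,d\mathcal Q(q).$$
Its entries are affine in the moments of degree at most $Q$. If $\mathcal Q$ is concentrated on $\sigma\mathcal B$, it is a mixture of tables truthful on $\sigma\mathcal B$. Lemma 4.2 now applies. □

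The next result shows that the load in this theorem cannot be bounded, and that binary answers are essential.

PROPOSITION 7.2. *Let $L=2$.*

*(a) For every $n$, there is a finite binary class that can be served, but only with load at least $2n-1$.*

*(b) For $K=3$, there is a class of two filters that satisfies the condition of Theorem 7.1 and cannot be served at any load.*

PROOF. (a) Choose $\frac12<t_1<\dots<t_{2n}<1$. For each $k\le n$, take the filter with $\mu_{+1}=(t_{2k-1},1-t_{2k-1})$ and $\mu_{-1}=(1-t_{2k},t_{2k})$. It exists because $(1,1)$ is a positive combination of these two vectors. Add the filters obtained by exchanging the two types. The resulting class is invariant and has no mirror pair, so it can be served.

For a truthful table of order $Q$, put $\nu=(t,1-t)$ and consider
$$G(\mathbf 1;\nu,\dots,\nu)-G(-\mathbf 1;\nu,\dots,\nu).$$
This is a polynomial in $t$ of degree at most $Q$, and it alternates in sign at $t_1,\dots,t_{2n}$. So $Q\ge2n-1$, and Lemma 4.1 gives the claim.

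(b) Take
$$p=\begin{pmatrix}1/2&3/10&1/5\\1/4&1/4&1/2\end{pmatrix},\qquad p'=\begin{pmatrix}1/2&1/10&2/5\\1/4&1/2&1/4\end{pmatrix}.$$
The posterior odds after $s_1,s_2,s_3$ are $2,\frac65,\frac25$ for $p$, and $2,\frac15,\frac85$ for $p'$. So there is no mirror pair. The class is also disjoint from its image under the exchange of types.

Both filters have the same posterior $\mu$ after $s_1$. For a truthful table of any order, the function
$$\nu\mapsto G\big((s_2,s_1,\dots,s_1);\nu,\mu,\dots,\mu\big)-G\big((s_3,s_1,\dots,s_1);\nu,\mu,\dots,\mu\big)$$
would be positive at odds $\frac15$ and $\frac65$, and negative at odds $\frac25$. This is impossible for an affine function. □

## 8. DISCUSSION

In this model, agents need not agree on a ranking of the types. With three evaluations each, a constant fraction of all tastes can be given strict incentives, and for binary answers and at least three types the best fraction is exactly one half. With two evaluations each, the fraction vanishes as the number of types grows.

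These results describe what is possible, and Mechanism 1 is not meant for direct use. In Section 5 it consults $O(L^4)$ other agents for each payment, and its incentive gaps can be extremely small compared with the range of its payments. We also make no claim about equilibria other than the truthful one.

Three questions remain open. The first is whether the logarithm in Theorem 6.2 can be removed. The second is the best value of $c_K$ for $K\ge3$. The third is the analogue of Theorem 7.1 for $K\ge3$, which by Proposition 7.2 must involve further obstructions.
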